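\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pp}{{\sf P}}
\newcommand{\E}{{\sf E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\begin{center}
{\Large {\bf Central limit theorem for the MDR-method\\ with a growing number of factors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

The MDR-method ranks collections of discrete factors by the cross-validated error with which they predict a binary response. A.~Bulinski proved a central limit theorem (CLT) for regularized versions of these errors when the law of the data and the collections are fixed. We obtain a Gaussian approximation with an explicit error bound, in which the law and the collections may change with the sample size and the number of collections enters only through its logarithm. If the cell probabilities decay geometrically in $r$, it covers the exhaustive search for $r$ out of $n$ factors, even without regularization, once $r$ exceeds a multiple of $\log\log n$. This order of $r$ cannot be lowered. The covariance matrix contains a term which is absent for a fixed law. We estimate it and construct simultaneous confidence intervals.

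\vskip1cm
\section{Introduction}

A genetic association study records a binary trait $Y$ and discrete factors $X_1,\ldots,X_n$ for $N$ individuals, and $n$ is often much larger than $N$. The {\it multifactor dimensionality reduction} (MDR) method of Ritchie et al. \cite{Ritch} looks for factors acting jointly. For every collection of $r$ factors it forms the contingency table, marks each cell as having high or low risk, and assesses the resulting rule by $K$-fold cross-validation. Thus one compares $\binom nr$ dependent statistics, each built from a table whose size is exponential in $r$.

Bulinski \cite{B13} proved joint asymptotic normality of finitely many such statistics for a fixed law of $(X,Y)$, provided that the threshold between high and low risk is raised by $\varepsilon_N$, where $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. Nonbinary responses were treated in \cite{BR}. The paper \cite{B24} introduces another regularization and gives the convergence rate of the first two moments. As far as we know, the existing CLTs for the MDR-method let neither the tables nor their number grow.

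General CLTs for cross-validation \cite{AZ,BBJM}, and the high-dimensional version of Kissel and Lei \cite{KL}, assume that the learning rule is stable enough for the statistic to be close to a sum of independent terms. For large tables the MDR rule need not be stable: Theorem \ref{Th3} shows that the interaction of the folds changes the variance. Normal limits beyond the stable case were recently obtained by Fava \cite{F} under a locality condition, by O'Connell and Speiser \cite{OS}, and, for ridge regression, by Pintelas \cite{Pi}. These works are the closest to ours. Their main limit theorems concern a single statistic, so they do not describe a search over many collections.

Our goal is a CLT for the whole search. Theorem \ref{Th2} approximates the joint law of the errors of $s$ collections within $c\rho^{1/16}\log(s/\rho)$. Here $\rho$ bounds the probabilities of those cells which lie near the threshold. There is no stability assumption and no restriction on the number of cells, and $s$ may be exponential in a power of $N$. The theorem contains the CLTs of \cite{B13}. It also shows that, if the regularization level is drawn at random from $[0,\varepsilon_N]$, the condition $\sqrt N\varepsilon_N\to\infty$ is exactly what is needed for a CLT uniform over all laws and all tables. Theorem \ref{Th3} identifies $\log\log n$ as the critical order of $r$ for the exhaustive search. We keep $K$ fixed and do not claim that the exponent $1/16$ is optimal. For one statistic, under stronger assumptions, \cite{F} gives a faster rate.

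\section{Auxiliary results}

Let $X=(X_1,\ldots,X_n)$ take values in $\mathbb X=\{0,\ldots,q\}^n$ and let $Y\in\{-1,1\}$. Put $\gamma=\Pp(Y=1)$ and denote by $P_y$ the law of $X$ given $Y=y$. We observe independent copies $(X^j,Y^j)$, $j=1,\ldots,N$, of $(X,Y)$. An integer $K\ge2$ and a number $\kappa\in(0,1/2]$ are fixed, and we always assume that
$$
\kappa\le\gamma\le1-\kappa,\qquad 0\le\varepsilon\le\kappa/2,\qquad N\ge3K,
$$
where $\varepsilon$ is the regularization level. The letters $c,c'$ denote positive constants depending only on $K$ and $\kappa$. For a vector or a matrix, $|\cdot|$ is the largest absolute value of its entries.

With the penalty function $\psi(y)=1/\Pp(Y=y)$ of \cite{VWM,B13}, the error of a rule $f:\mathbb X\to\{-1,1\}$ is
$$
Err(f)=\E|Y-f(X)|\psi(Y)=2P_1(f=-1)+2P_{-1}(f=1).
$$
A collection $\alpha\subset\{1,\ldots,n\}$ divides $\mathbb X$ into {\it cells}, obtained by fixing the coordinates with indices in $\alpha$. For a cell $C$ put $p(C)=\Pp(X\in C)$ and $\eta(C)=\Pp(Y=1|X\in C)$. Cells with $p(C)=0$ are ignored. Among the rules constant on the cells of $\alpha$, the error is minimized by the rule $f^\alpha$ which equals $1$ exactly on the cells with $\eta(C)>\gamma$.

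Divide $\{1,\ldots,N\}$ into consecutive folds $S_1,\ldots,S_K$, the first $K-1$ of size $[N/K]$. The complement of each fold has at least $N/3$ elements. Let $k_j$ be the index of the fold containing $j$, let $n_{k,y}=\sharp\{j\in S_k:Y^j=y\}$, and let $\widehat\gamma_k$ be the frequency of $Y^j=1$ among $j\notin S_k$. Set
$$
e_k(y)=\I\{y=1\}-\widehat\gamma_k-\varepsilon,\qquad m_k(C)=\sum_{j\notin S_k}\I\{X^j\in C\},
$$
$$
Q_k(C)=\sum_{j\notin S_k}e_k(Y^j)\I\{X^j\in C\},\qquad a_k(C)=\I\{Q_k(C)>0\}.
$$
The MDR rule $\widehat f^\alpha_k$ equals $1$ exactly on those cells of $\alpha$ for which $a_k(C)=1$, i.e. in which the training frequency of $Y=1$ exceeds $\widehat\gamma_k+\varepsilon$. The estimated prediction error of \cite{B13} is (with $0/0=0$)
$$
\widehat{E}rr^\alpha=\frac2K\sum_{k=1}^K\sum_{y=\pm1}\frac{\sharp\{j\in S_k:Y^j=y,\ \widehat f_k^\alpha(X^j)\ne y\}}{n_{k,y}}.
$$
Let $\A$ be a family of $s\geq1$ collections. Let $T_0\in\mathbb R^s$ have the coordinates $T_0^\alpha=\sqrt N(\widehat{E}rr^\alpha-Err(f^\alpha))$, $\alpha\in\A$. The result to be extended is the following.

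\begin{theorem}[\cite{B13}]\label{Th1}
Fix the law of $(X,Y)$ and a family $\A$ of collections of size $r$. If $\varepsilon=\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$, then $T_0$ converges in law to the centered Gaussian vector with covariances $cov(V^\alpha,V^\beta)$, where
$$
V^\alpha=2\sum_{y=\pm1}\frac{\I\{Y=y\}}{\Pp(Y=y)}\bigl(\I\{f^\alpha(X)\ne y\}-P_y(f^\alpha\ne y)\bigr).
$$
\end{theorem}

We need three lemmas. The first deals with a cell lying away from the threshold.

\begin{lemma}\label{L1}
Let $\Delta=\eta(C)-\gamma-\varepsilon\ne0$ and $p=p(C)$. For each $k$, with probability at least $1-5\exp(-Np\Delta^2/48)$,
\begin{equation}\label{settle}
m_k(C)\ge Np/6,\qquad Q_k(C)\,{\rm sgn}\,\Delta\ge m_k(C)|\Delta|/2.
\end{equation}
\end{lemma}

{\bf Proof.} By the Chernoff bound the first inequality fails with probability at most $e^{-Np/24}$. Write $Q_k(C)=m_k(C)(\widehat\eta-\widehat\gamma_k-\varepsilon)$, where $\widehat\eta$ is the training frequency of $Y=1$ in $C$. By the Hoeffding inequality, given $m_k(C)\ge Np/6$, the event $|\widehat\eta-\eta(C)|>|\Delta|/4$ has probability at most $2e^{-Np\Delta^2/48}$. The event $|\widehat\gamma_k-\gamma|>|\Delta|/4$ has probability at most $2e^{-N\Delta^2/24}$. It remains to note that $|\Delta|\le1$. $\square$

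\vskip0.2cm
In the next two lemmas $X^1,\ldots,X^N$ are independent elements of $\mathbb X$, not necessarily identically distributed. Adjoin to $\mathbb X$ a point $*$ which belongs to no cell. For a function $F$ on $(\mathbb X\cup\{*\})^N$, evaluated at $(X^1,\ldots,X^N)$, let $F^{(i)}$ be its value after $X^i$ is replaced by $*$. We call this {\it deleting} $X^i$, and put $D_iF=F-F^{(i)}$. We write $\|\cdot\|_\mu$ for the $L^\mu$-norm.

\begin{lemma}\label{L2}
For $\mu\ge2$ one has $\|F-\E F\|_\mu^2\le4\mu\sum_i\|D_iF\|_\mu^2$.
\end{lemma}

{\bf Proof.} Since $F^{(i)}$ does not involve $X^i$, the $i$-th martingale difference of $F$ is $\xi_i=\E(D_iF|X^1,\ldots,X^i)-\E(D_iF|X^1,\ldots,X^{i-1})$. Hence $\|\xi_i\|_\mu\le2\|D_iF\|_\mu$. Apply Rio's inequality $\|\sum_i\xi_i\|_\mu^2\le(\mu-1)\sum_i\|\xi_i\|_\mu^2$ for martingale differences \cite{Rio}. $\square$

\vskip0.2cm
Let $\Phi_\Sigma$ be the law $N(0,\Sigma)$ on $\mathbb R^s$. For a smooth bounded function $\varphi$ put $|\varphi|_2=\sup\sum_{\alpha,\beta}|\partial_{\alpha\beta}\varphi|$, and define $|\varphi|_3$ in the same way with third derivatives. The next lemma combines a Stein-type argument in the spirit of \cite{Ch} with the interpolation used in \cite{CCK13}.

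\begin{lemma}\label{L3}
Let $u_j,v_j$ be $\mathbb R^s$-valued functions of $X^1,\ldots,X^N$ and $W=\sum_ju_j$. Assume that $\E(u_j|X^i,i\ne j)=0$ and that $W-v_j$ does not depend on $X^j$. Let $\Sigma$ be the covariance matrix of $W$ and $\Gamma=\sum_ju_jv_j^\top$. Then $\E\Gamma=\Sigma$ and
$$
\Bigl|\E\varphi(W)-\int\varphi\,d\Phi_\Sigma\Bigr|\le|\varphi|_2\,\E|\Gamma-\Sigma|+|\varphi|_3\sum_j\E|u_j||v_j|^2.
$$
Moreover, $|\int\varphi\,d\Phi_{\Sigma'}-\int\varphi\,d\Phi_\Sigma|\le|\varphi|_2|\Sigma'-\Sigma|$ for any covariance matrices $\Sigma,\Sigma'$.
\end{lemma}

{\bf Proof.} The first claim follows from $\E u_j(W-v_j)^\top=0$. Take an independent $Z\sim\Phi_\Sigma$ and put $W_t=\sqrt tW+\sqrt{1-t}Z$. Gaussian integration by parts gives
$$
2\frac d{dt}\E\varphi(W_t)=\frac1{\sqrt t}\sum_{j,\alpha}\E u_j^\alpha\partial_\alpha\varphi(W_t)-\sum_{\alpha,\beta}\Sigma^{\alpha\beta}\E\partial_{\alpha\beta}\varphi(W_t).
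$$
We have $\E u_j^\alpha\partial_\alpha\varphi(W_t-\sqrt tv_j)=0$. So, by Taylor's formula, the first term on the right differs from $\sum_{\alpha,\beta}\E\Gamma^{\alpha\beta}\partial_{\alpha\beta}\varphi(W_t)$ by at most $|\varphi|_3\sum_j\E|u_j||v_j|^2$. Now integrate over $t$. If instead $W\sim\Phi_{\Sigma'}$, the first term equals $\sum_{\alpha,\beta}\Sigma'^{\alpha\beta}\E\partial_{\alpha\beta}\varphi(W_t)$, which gives the last claim. $\square$

\vskip0.2cm
A {\it rectangle} $B\subset\mathbb R^s$ is a product of closed, possibly infinite, intervals. For $\tau>0$, let $B^{\tau}$ and $B^{-\tau}$ be obtained by moving all its faces by $\tau$ outwards and inwards, respectively. Smoothing the maximum as in \cite{CCK13}, one finds $\varphi$ such that
\begin{equation}\label{smooth}
\I_B\le\varphi\le\I_{B^\tau},\qquad|\varphi|_2\le c\tau^{-2}\log(2s),\qquad|\varphi|_3\le c\tau^{-3}\log^2(2s).
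\end{equation}
Nazarov's inequality \cite[Lemma A.1]{CCK17} implies that, if all $\Sigma^{\alpha\alpha}\ge\sigma^2>0$, then
\begin{equation}\label{naz}
\Phi_\Sigma(B^\tau\setminus B^{-\tau})\le c\,\tau\sigma^{-1}\sqrt{\log(2s)}.
\end{equation}
Finally, we use the Bernstein inequality in the following form. A sum $S$ of independent centered variables bounded by $b$ satisfies $\|S\|_\mu\le c(\sqrt{\mu\,var\,S}+\mu b)$ for $\mu\ge2$.

\section{Main results and proofs}

For growing tables no statistic estimates $Err(f^\alpha)$ at the rate $N^{-1/2}$ uniformly in the law (see Remark 1). As in \cite{BBJM,F}, we therefore center at the true error of the trained rules, and return to $Err(f^\alpha)$ in Corollary \ref{C1}. Put
$$
\overline{E}rr^\alpha=\frac1K\sum_{k=1}^KErr(\widehat f_k^\alpha),\qquad T^\alpha=\sqrt N(\widehat{E}rr^\alpha-\overline{E}rr^\alpha),\qquad T=(T^\alpha)_{\alpha\in\A}.
$$
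The estimated threshold $\widehat\gamma_k$ acts on all cells at once. To make it non-random we condition on $\Y=\sigma(Y^1,\ldots,Y^N)$, and write $\Pp_\Y$, $cov_\Y$, $var_\Y$ for the conditional quantities. Let
$$
\mathcal D(T,\Sigma)=\sup_B|\Pp_\Y(T\in B)-\Phi_\Sigma(B)|,
$$
the supremum being taken over all rectangles. For $\rho\in(0,1/e)$ set
$$
L=\log(s/\rho),\qquad\delta=L\rho^{1/16},\qquad h=\rho^{1/8}.
$$

We first define the covariance estimate. Let $G(z)=10z^3-15z^4+6z^5$ on $[0,1]$, with $G=0$ to the left of this interval and $G=1$ to the right. This function is nondecreasing and of class $C^2$. Put
$$
\Psi(Q,m)=\begin{cases}\I\{Q>0\},&m\le h^{-2},\\ G(Q/(h\sqrt m)),&m>h^{-2},\end{cases}
$$
$$
g_k(C)=\Psi(Q_k(C),m_k(C)),\qquad d_{k,y}(C)=g_k(C)-\Psi(Q_k(C)-e_k(y),m_k(C)-1).
$$
Thus $g_k(C)$ is a smoothed version of $a_k(C)$, and $d_{k,y}(C)$ is the effect on it of one training observation with response $y$. Let $C_j^\alpha$ be the cell of $\alpha$ containing $X^j$, and set
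$$
I_{ij}^\alpha=\I\{C_i^\alpha=C_j^\alpha\},\qquad w_j=-\frac{2\sqrt N\,Y^j}{K\,n_{k_j,Y^j}}.
$$
Denote by $\langle g^\alpha\rangle_{k,y}$ and $\langle g^\alpha g^\beta\rangle_{k,y}$ the averages of $g_k(C_j^\alpha)$ and $g_k(C_j^\alpha)g_k(C_j^\beta)$ over those $j\in S_k$ for which $Y^j=y$. Define $\widehat\Sigma=J+H$, where
$$
J^{\alpha\beta}=\sum_{k,y}\frac{4N}{K^2n_{k,y}}\bigl(\langle g^\alpha g^\beta\rangle_{k,y}-\langle g^\alpha\rangle_{k,y}\langle g^\beta\rangle_{k,y}\bigr),
$$
$$
H^{\alpha\beta}=\sum_{i,j:\,k_i\ne k_j}w_iw_j\,I_{ij}^\alpha I_{ij}^\beta\,d_{k_j,Y^i}(C_i^\alpha)\,d_{k_i,Y^j}(C_j^\beta),
$$
and $\widehat\Sigma=0$ if some $n_{k,y}=0$. The matrix $J$ is a plug-in version of the covariance in Theorem \ref{Th1}, while $H$ measures the interaction of the folds. The statistic $\widehat{E}rr^\alpha$ itself is not smoothed.

\begin{theorem}\label{Th2}
There are $c,\delta_0>0$, depending only on $K$ and $\kappa$, with the following property. Let $n$, $q$, the law of $(X,Y)$ and the family $\A$ be arbitrary. Assume that $N\rho\ge L$, that $\delta\le\delta_0$, and that every cell $C$ of every $\alpha\in\A$ satisfies
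\begin{equation}\label{H}
p(C)\le\rho\qquad\mbox{or}\qquad\sqrt{Np(C)}\,|\eta(C)-\gamma-\varepsilon|\ge L.
\end{equation}
Then there exist a $\Y$-measurable covariance matrix $\Sigma$ and an event $\Omega_0\in\Y$ with $\Pp(\Omega_0)\ge1-c\rho$ on which the following statements hold.

{\rm (i)} For $\tau=c\delta/\sqrt L$ and every rectangle $B$,
\begin{equation}\label{main}
\Phi_\Sigma(B^{-\tau})-c\delta\le\Pp_\Y(T\in B)\le\Phi_\Sigma(B^{\tau})+c\delta.
\end{equation}
If $\min_\alpha\Sigma^{\alpha\alpha}\ge\sigma^2>0$, then
\begin{equation}\label{kolm}
\mathcal D(T,\Sigma)\le c\,(1+\sigma^{-1})\,\rho^{1/16}\log(s/\rho).
\end{equation}

{\rm (ii)} $|\Sigma|\le c$ and $|\Sigma-cov_\Y T|\le c\rho^{1/16}$.

{\rm (iii)} $\Pp_\Y(|\widehat\Sigma-\Sigma|>c\sqrt L\,\rho^{1/8})\le c\rho$.
\end{theorem}

{\bf Proof.} Taking $\delta_0$ small, we may assume that $\rho$ is small, that $L$ and $N$ are large, and that $Lh\le1$. Call a cell {\it light} if $p(C)\le\rho$ and {\it heavy} otherwise. We shall replace $a_k$ by a constant on heavy cells and by $g_k$ on light ones, and apply Lemma \ref{L3} to the resulting statistic.

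\vskip0.2cm
{\it Step 1. Heavy cells.} There are at most $s/\rho=e^L$ heavy cells. Let $\Omega_1$ be the event that \eqref{settle} holds for all of them and all $k$. By Lemma \ref{L1} and \eqref{H},
$$
\Pp(\overline{\Omega}_1)\le5K\exp(L-L^2/48)\le e^{-2L}\le\rho^2.
$$
On $\Omega_1$ every heavy cell has $m_k(C)\ge1$ and $|Q_k(C)|\ge L\sqrt{m_k(C)}/5\ge3\sqrt{m_k(C)}$. Since $|e_k(y)|\le2$, it follows that on $\Omega_1$, for heavy $C$,
$$
a_k(C)=g_k(C)=a^*(C):=\I\{\eta(C)>\gamma+\varepsilon\},\qquad d_{k,y}(C)=0.
$$
From now on we {\it redefine} $g_k(C):=a^*(C)$ and $d_{k,y}(C):=0$ for heavy cells. On $\Omega_1$ this does not change $\widehat\Sigma$.

Let $\Omega_0$ be the event that $\Pp_\Y(\overline\Omega_1)\le\rho$ and that $n_{k,y}\ge\kappa N/(4K)$ and $|\widehat\gamma_k-\gamma|\le\kappa/4$ for all $k,y$. The Markov and Hoeffding inequalities give $\Pp(\Omega_0)\ge1-c\rho$, as $N\ge1/\rho$. For the rest of the proof we fix responses in $\Omega_0$, and all probabilities and norms are conditional on them. The $X^j$ are then independent with laws $P_{Y^j}$. The numbers $w_j$ and $e_k(y)$ are constants, unaffected by deletion, and
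$$
|w_j|\le c/\sqrt N,\qquad\kappa/4\le|e_k(y)|\le1,\qquad P_y(C)\le p(C)/\kappa.
$$
Put $\nu_k(C)=\sum_{j\in S_k}w_j(\I\{X^j\in C\}-P_{Y^j}(C))$. Directly from the definitions, $T^\alpha=\sum_k\sum_Ca_k(C)\nu_k(C)$, where $C$ runs over the cells of $\alpha$. Define
$$
W^\alpha=\sum_k\sum_Cg_k(C)\nu_k(C),
$$
and let $\Sigma$ be the covariance matrix of $W=(W^\alpha)$. Outside $\Omega_0$ put $\Sigma=0$.

\vskip0.2cm
{\it Step 2. Estimates within a cell.} We write $\xi\prec b$ if $\|\xi\|_{AL}\le c_Ab$ for each $A\ge1$, where $c_A$ depends only on $A,K,\kappa$. A bounded number of such relations may be added or multiplied. Since $s\le e^L$, the maximum of $s^2$ variables satisfying $\xi\prec b$ satisfies the same relation. Also, $\xi\prec b$ implies $\Pp(|\xi|>cb)\le e^{-L}\le\rho$. By Lemma \ref{L2},
\begin{equation}\label{conc}
D_iF\prec b/\sqrt N\ \mbox{ for all }i\quad\Longrightarrow\quad F-\E F\prec b\sqrt L.
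\end{equation}

Let $m(C)=\sum_j\I\{X^j\in C\}$ and $\lambda(C)=L+Np(C)$. For light cells $\lambda(C)\le2\rho N$. Omitting the argument $C$, put
$$
R=1+\frac m\lambda+\sum_k\frac\lambda{L+m_k}+\sum_k\frac{\sqrt N|\nu_k|}{\sqrt{L\lambda}}.
$$
The Bernstein inequality gives $m\prec\lambda$ and $\nu_k\prec\sqrt{L\lambda/N}$. Further, $\E m_k\ge c'Np$ and $\Pp(m_k<\E m_k/2)\le e^{-c'Np/8}$. Hence
$$
\|\lambda/(L+m_k)\|_{AL}\le c+(1+Np/L)\,e^{-c'Np/(8AL)}\le c_A.
$$
Thus $R(C)\prec1$. Changing or deleting one observation changes $R(C)$ by a bounded factor. So $R(C)\prec1$ also holds conditionally on the values of any two observations. In particular, $R_j^\alpha:=R(C_j^\alpha)\prec1$.

Let $m\ge0$ and consider differences of $\Psi$ at $(Q,m)$ with steps $(-e,-1)$, where $|e|\le1$ may depend on the step. First differences are bounded by $c/(h\sqrt{L+m})$ and second differences by $c/(h^2(L+m))$. If $h^2m\le3$, this holds because $0\le\Psi\le1$ and $h^2(L+m)\le4$. If $h^2m>3$, then $m\ge L$, the function $\Psi$ is of class $C^2$ on $\mathbb R\times[m-2,m]$, and its first and second partial derivatives there are bounded by $c/(h\sqrt m)$ and $c/(h^2m)$. Consequently, for every cell,
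\begin{equation}\label{loc}
|d_{k,y}|\le\frac{c\sqrt R}{h\sqrt\lambda},\quad|D_id_{k,y}|\le\frac{cR\,\I\{X^i\in C\}}{h^2\lambda},\quad|\nu_k|\le R\sqrt{\frac{L\lambda}N},\quad m\le R\lambda.
\end{equation}
The first bound also holds for $d^{(i)}_{k,y}$.

Cells of different collections overlap. To handle this we need the estimate
\begin{equation}\label{cross}
\Lambda_i^{\alpha\beta}:=\frac{\I\{C_i^\alpha\mbox{ is light}\}}{\sqrt{N\lambda(C_i^\alpha)}}\sum_j\bigl(I_{ij}^\alpha+p(C_i^\alpha)\bigr)(R_j^\beta)^2\prec\sqrt\rho.
\end{equation}
To prove it put $\overline R=(N^{-1}\sum_j(R_j^\beta)^{2L})^{1/L}$. The Minkowski inequality gives $\overline R\prec1$. Write $\lambda=\lambda(C_i^\alpha)$. By the H\"older inequality the sum in \eqref{cross} is at most
$$
N(m(C_i^\alpha)/N)^{1-1/L}\,\overline R+\lambda\overline R.
$$
Hence $\Lambda_i^{\alpha\beta}\le2R_i^\alpha\overline R\,(2\rho)^{1/2-1/L}$, and \eqref{cross} follows from $\rho^{-1/L}\le e$.

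\vskip0.2cm
{\it Step 3. The smoothing error.} Put $\overline\Psi(Q,m)=\I\{m>h^{-2}\}G(2-|Q|/(h\sqrt m))$. Then $|\I\{Q>0\}-\Psi|\le\overline\Psi$, and the first differences of $\overline\Psi$ obey the same bound as those of $\Psi$. We claim that for a light cell
\begin{equation}\label{anti}
\E\overline\Psi(Q_k,m_k)\le\Pp(m_k>h^{-2},\ |Q_k|<2h\sqrt{m_k})\le ch.
\end{equation}
Let $\mu=\E m_k$, so that $var\,m_k\le\mu$. If $\mu\le h^{-2}/2$, the Chebyshev inequality gives $\Pp(m_k>h^{-2})\le2h^2$. Let $\mu>h^{-2}/2$. Then $\Pp(m_k>2\mu)\le2h^2$. Moreover, $Q_k=e_k(1)\xi_1+e_k(-1)\xi_{-1}$, where the $\xi_y$ are independent binomial variables with success probabilities $P_y(C)\le1/2$ and with sum $m_k$. One of them has variance at least $\mu/4$, so its atoms do not exceed $c/\sqrt\mu$. Conditioning on the other one we get $\Pp(|Q_k|<2h\sqrt{2\mu})\le c(h\sqrt\mu+1)/\sqrt\mu\le ch$. This proves \eqref{anti}.

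Fix $\alpha$ and let $F_k=\sum p(C)\overline\Psi(Q_k(C),m_k(C))$, the sum being over the light cells of $\alpha$. Then $\E F_k\le ch$. Deleting $X^i$ changes only the term with $C=C_i^\alpha$, and by at most $cp\sqrt R/(h\sqrt\lambda)\le c\sqrt{R\lambda}/(hN)$. So $D_iF_k\prec\sqrt\rho/(h\sqrt N)$. By \eqref{conc} and the inequality $\sqrt{L\rho}/h\le h$ we obtain $F_k\prec h$.

Write $T^\alpha-W^\alpha=\sum_k(U_k+U_k')$, where $U_k$ and $U_k'$ are the sums of $(a_k-g_k)\nu_k$ over light and heavy cells, respectively. Given the observations outside $S_k$, the variable $U_k$ is a sum of independent centered terms bounded by $c/\sqrt N$, and its variance is at most $cF_k$. Since $L/N\le h$, the Bernstein inequality gives $U_k\prec\sqrt{Lh}$. All $U'_k$ vanish on $\Omega_1$. Therefore
\begin{equation}\label{TW}
\Pp(|T-W|>\tau_0)\le2\rho,\qquad\tau_0:=c\sqrt{Lh}=c\delta/\sqrt L.
\end{equation}
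The same conditioning shows that $\E U_k^2\le ch$, $\E(U_k')^2\le c\Pp(\overline\Omega_1)\le c\rho$ and $\E(W^\alpha)^2\le c$. As $T$ and $W$ are centered, the Cauchy--Schwarz inequality yields (ii).

\vskip0.2cm
{\it Step 4. Gaussian approximation.} Put $\overline g^\alpha_{k,y}=\sum_CP_y(C)g_k(C)$, summing over the cells of $\alpha$, and
$$
u_j^\alpha=w_j\bigl(g_{k_j}(C_j^\alpha)-\overline g^\alpha_{k_j,Y^j}\bigr),\qquad v_j^\alpha=D_jW^\alpha=w_jg_{k_j}(C_j^\alpha)+\sum_{l\ne k_j}d_{l,Y^j}(C_j^\alpha)\nu_l(C_j^\alpha).
$$
Then $W=\sum_ju_j$. Since $g_{k_j}$ does not involve $X^j$, Lemma \ref{L3} applies. In $\Gamma$, $H$ and the averages $\langle\cdot\rangle_{k,y}$, a summand indexed by a deleted observation is taken to be zero. Clearly $|u_j|\le c/\sqrt N$, also after a deletion. By \eqref{loc},
\begin{equation}\label{v}
|v_j^\alpha|\le c(R_j^\alpha)^2\sqrt L/(h\sqrt N).
\end{equation}
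For $i\ne j$ we have
\begin{equation}\label{Du}
D_iu_j^\alpha=\I\{k_i\ne k_j\}\,w_j\,d_{k_j,Y^i}(C_i^\alpha)\bigl(I_{ij}^\alpha-P_{Y^j}(C_i^\alpha)\bigr).
\end{equation}
The rule $D_i(d\nu)=(D_id)\nu+d^{(i)}D_i\nu$ and \eqref{loc} give
\begin{equation}\label{Dv}
|D_iv_j^\beta|\le c\,I_{ij}^\beta\,\I\{C_i^\beta\mbox{ is light}\}\frac{(R_j^\beta)^2\sqrt L}{h^2\sqrt{N\lambda(C_i^\beta)}}.
\end{equation}
Now
$$
D_i\Gamma^{\alpha\beta}=u_i^\alpha v_i^\beta+\sum_{j\ne i}\bigl((D_iu_j^\alpha)v_j^\beta+(u_j^\alpha)^{(i)}D_iv_j^\beta\bigr).
$$
Using \eqref{loc} and \eqref{v}--\eqref{Dv}, and then \eqref{cross} and $1/N\le\rho$, we get
$$
|D_i\Gamma^{\alpha\beta}|\le\frac{c\sqrt L}{h^2\sqrt N}\Bigl(\frac{(R_i^\beta)^2}{\sqrt N}+R_i^\alpha\Lambda_i^{\alpha\beta}+\Lambda_i^{\beta\beta}\Bigr)\prec\frac{\sqrt{L\rho}}{h^2\sqrt N}.
$$
By \eqref{conc}, $\E|\Gamma-\Sigma|\le cL\sqrt\rho/h^2=cL\rho^{1/4}$. By \eqref{v} and $L/N\le\rho$,
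$$
\sum_j\E|u_j||v_j|^2\le cL/(h^2\sqrt N)\le c\sqrt L\rho^{1/4}.
$$
A function $\varphi$ from \eqref{smooth} with $\tau=\tau_0$ has $|\varphi|_2\le c\rho^{-1/8}$ and $|\varphi|_3\le c\sqrt L\rho^{-3/16}$. Lemma \ref{L3} thus gives
$$
\Bigl|\E\varphi(W)-\int\varphi\,d\Phi_\Sigma\Bigr|\le cL\rho^{1/8}+cL\rho^{1/16}\le c\delta.
$$
Apply this to the functions $\varphi$ associated with $B^{\tau_0}$ and $B^{-2\tau_0}$. Together with \eqref{TW}, this proves \eqref{main} with $\tau=2\tau_0$. Then \eqref{kolm} follows from \eqref{naz}.

\vskip0.2cm
{\it Step 5. The covariance estimate.} For $i\ne j$ one has
$$
\E u_j^\alpha u_i^\beta=\E(D_iu_j^\alpha)u_i^\beta=\E(D_iu_j^\alpha)(D_ju_i^\beta),
$$
because $u_i^\beta$ has zero mean in $X^i$ and $D_iu_j^\alpha$ has zero mean in $X^j$. This identity goes back to \cite{KLVV}, see also \cite[Proposition 1]{Pi}. Insert \eqref{Du} and expand the product. The terms with $I^\alpha_{ij}I^\beta_{ij}$ sum to $\E H^{\alpha\beta}$. To bound the others, write $p=p(C_i^\alpha)$ and $p'=p(C_j^\beta)$, condition on $X^i,X^j$, and use \eqref{loc}. For each pair $(i,j)$ they contribute at most
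$$
\frac c{h^2N^2}\,\E\,\I\{p\le\rho,\ p'\le\rho\}\frac{I_{ij}^\alpha p'+I_{ij}^\beta p+pp'}{\sqrt{pp'}}\le\frac{c\rho}{h^2N^2},
$$
since $\E(I_{ij}^\alpha|X^i)\le p/\kappa$ and $\E(I_{ij}^\beta|X^j)\le p'/\kappa$. Adding the terms with $i=j$ we obtain
\begin{equation}\label{Sig}
\Sigma^{\alpha\beta}=\sum_{k,y}\frac{4N}{K^2n_{k,y}}\bigl(\E\langle g^\alpha g^\beta\rangle_{k,y}-\E\,\overline g^\alpha_{k,y}\overline g^\beta_{k,y}\bigr)+\E H^{\alpha\beta}+O(\rho/h^2).
\end{equation}

Let $F$ be one of $\langle g^\alpha g^\beta\rangle_{k,y}$, $\langle g^\alpha\rangle_{k,y}$, $\overline g^\alpha_{k,y}$. Then $0\le F\le1$ and
$$
|D_iF|\le\frac cN\Bigl(1+\sum_{C\in\{C_i^\alpha,C_i^\beta\}}(m(C)+\lambda(C))|d_{k,Y^i}(C)|\Bigr)\prec\frac{\sqrt\rho}{h\sqrt N},
$$
as only light cells contribute. Hence
\begin{equation}\label{F}
F-\E F\prec\sqrt{L\rho}/h.
\end{equation}
Since $\E\langle g^\alpha\rangle_{k,y}=\E\overline g^\alpha_{k,y}$, the difference between $J^{\alpha\beta}$ and the first sum in \eqref{Sig} is $\prec\sqrt{L\rho}/h$.

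It remains to show that $H^{\alpha\beta}$ concentrates. Delete $X^t$ and write $C=C_t^\alpha$, $C'=C_t^\beta$. By \eqref{loc}, $\sqrt m|d_{k,y}|\le cR/h$ for every cell. There are at most $2\sqrt{m(C)m(C')}$ nonzero summands with $t\in\{i,j\}$, so they contribute at most $cR_t^\alpha R_t^\beta/(h^2N)$ to $|D_tH^{\alpha\beta}|$. In the other summands the two factors $d$ may change. The first of them changes only if $C$ is light and $X^i,X^j\in C$. For a given $j$ with $X^j\in C$, at most $\sqrt{m(C)m(C_j^\beta)}$ indices $i$ satisfy $I_{ij}^\alpha I_{ij}^\beta=1$. The total effect of changing the first factor is therefore at most
$$
\frac cN\cdot\frac{R_t^\alpha\sqrt{m(C)}}{h^2\lambda(C)}\sum_jI_{tj}^\alpha\frac{R_j^\beta}h\le\frac{c(R_t^\alpha)^{3/2}\Lambda_t^{\alpha\beta}}{h^3\sqrt N}.
$$
The second factor is treated in the same way, with $\alpha$ and $\beta$ interchanged. Thus $D_tH^{\alpha\beta}\prec\sqrt\rho/(h^3\sqrt N)$, and \eqref{conc} gives $H^{\alpha\beta}-\E H^{\alpha\beta}\prec\sqrt{L\rho}/h^3=\sqrt L\rho^{1/8}$. Altogether $|J+H-\Sigma|\prec\sqrt L\rho^{1/8}$. Since $\Pp(\overline\Omega_1)\le\rho$, statement (iii) follows. $\square$

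\vskip0.2cm
Below, the law, $n$, $q$, $\A$, $\varepsilon$ and $\rho$ may depend on $N\to\infty$. We call such a sequence {\it nondegenerate} if $\Pp(\min_\alpha\Sigma^{\alpha\alpha}\ge\sigma^2)\to1$ for some $\sigma>0$. We first return to the centering of \cite{B13}. Put
$$
\Theta=\sqrt N\sum_{\alpha\in\A}\sum_Cp(C)|\eta(C)-\gamma|\exp\bigl\{-Np(C)(|\eta(C)-\gamma|-\varepsilon)_+^2/48\bigr\},
$$
where $C$ runs over the cells of $\alpha$.

\begin{corollary}\label{C1}
One has $T_0^\alpha\ge T^\alpha$ and $\E|T_0-T|\le c\Theta$. If a nondegenerate sequence satisfies the conditions of Theorem \ref{Th2} with $\delta\to0$ and $\Theta\sqrt L\to0$, then $\mathcal D(T_0,\Sigma)\to0$ in probability. Theorem \ref{Th1}, including its degenerate cases, follows from Theorem \ref{Th2}.
\end{corollary}

{\bf Proof.} Since $P_1(C)-P_{-1}(C)=p(C)(\eta(C)-\gamma)/(\gamma(1-\gamma))$,
$$
T_0^\alpha-T^\alpha=\frac{2\sqrt N}{K\gamma(1-\gamma)}\sum_k\sum_Cp(C)|\eta(C)-\gamma|\,\bigl|a_k(C)-\I\{\eta(C)>\gamma\}\bigr|.
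$$
This and Lemma \ref{L1} give the first assertion. The second follows from the Markov inequality, \eqref{kolm} and \eqref{naz}.

In the setting of Theorem \ref{Th1} we have $\Theta\to0$, and the minimum $\ell_N$ of $\sqrt{Np(C)}|\eta(C)-\gamma-\varepsilon_N|$ over all cells tends to infinity. Take $\rho=\max(se^{-\ell_N},N^{-1/2})$. Then \eqref{H} holds and $\delta\to0$. For large $N$ all cells are heavy and $a^*(C)=\I\{\eta(C)>\gamma\}$. So $W$ is a sum of independent vectors, and in probability
$$
\Sigma^{\alpha\beta}\to\sum_y\frac4{\Pp(Y=y)}\,cov\bigl(\I\{f^\alpha(X)=1\},\I\{f^\beta(X)=1\}\,\big|\,Y=y\bigr)=cov(V^\alpha,V^\beta).
$$
It remains to apply \eqref{main}. $\square$

\vskip0.2cm
{\bf Remark 1.} Some condition like that on $\Theta$ is needed for any estimate of $Err(f^\alpha)$, as a construction of Paninski \cite{Pa} shows. Take $M=2^r\le N$ equiprobable cells, where $M\to\infty$, and group them in pairs. In the $i$-th pair let $\eta=(1\pm\theta\xi_i)/2$, with independent fair signs $\xi_i$ and $\theta=M^{1/8}N^{-1/2}$. Then $Err(f^\alpha)=2-2\theta$, whereas $Err(f^\alpha)=2$ if $\eta\equiv1/2$. Under the latter law the likelihood ratio of the mixture has second moment
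$$
\E\Bigl(1+\frac{2\theta^2}M\sum_{i\le M/2}\xi_i\Bigr)^N\le\exp(N^2\theta^4/M)\to1.
$$
Thus the two models cannot be distinguished, although $\sqrt N\theta\to\infty$.

\vskip0.2cm
Next we consider the exhaustive search. The bound on $p(C)$ below holds, for instance, if all conditional probabilities $\Pp(X_i=x|X_1,\ldots,X_{i-1})$ are at most $\theta$. The dependence of $Y$ on $X$ is arbitrary.

\begin{corollary}\label{C2}
Let $\A$ consist of all collections of size $r$, and let $p(C)\le\theta^r$ for all their cells, where $\theta<1$ is fixed. Suppose that $n\to\infty$,
\begin{equation}\label{search}
\theta^{-r}\ge(\log n)^{17},\qquad r\log n=o(N^{1/17}).
\end{equation}
Then Theorem \ref{Th2} applies with $\delta\to0$ for every $\varepsilon\in[0,\kappa/2]$, including $\varepsilon=0$.
\end{corollary}

{\bf Proof.} Put $\ell=r\log n\ge\log s$ and $\rho=\max\{\theta^r,(\ell+\log N)/N\}$. All cells are light, and $L\le\ell+\log(1/\rho)\le N\rho$. We have $\theta^r\ell^{16}\le r^{16}\theta^{r/17}\to0$ and $(\ell+\log N)\ell^{16}/N\to0$. Hence $\rho L^{16}\to0$. $\square$

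\vskip0.2cm
The following theorem computes the variance in the absence of association. It also shows that the order $\log\log n$ of $r$ in \eqref{search} is the right one.

\begin{theorem}\label{Th3}
Let $q$ and $\gamma$ be fixed, let $X$ be uniform on $\mathbb X$ and independent of $Y$, and let $\A$ consist of all collections of size $r$. Assume that $M=(q+1)^r\to\infty$, $N/M\to\infty$ and $\varepsilon=o(\sqrt{M/N})$. Then $T_0=T$ and the following statements hold.

{\rm (a)} For $\alpha\in\A$, $T^\alpha$ converges in law to $N(0,\sigma_K^2)$ and $var_\Y T^\alpha\to\sigma_K^2$ in probability, where
$$
\sigma_K^2=\sigma_0^2\Bigl(1+\frac{2(K-1)}{\pi\sqrt{2K-3}}\Bigr),\qquad\sigma_0^2=\frac1{\gamma(1-\gamma)}.
$$

{\rm (b)} If $M\ge(\log n)^{17}$ and $r\log n=o(N^{1/17})$, then $\mathcal D(T,\Sigma)\to0$ in probability for the matrices $\Sigma$ given by Corollary \ref{C2}.

{\rm (c)} If $M=o(\log n)$, then there are no $\Y$-measurable covariance matrices $\Sigma'$ for which $\mathcal D(T,\Sigma')\to0$ in probability.
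\end{theorem}

{\bf Proof.} Every rule has error $2$, so $T_0=T$. The conditional law of $T^\alpha$ does not depend on $\alpha$. Since $\gamma$ is fixed, we may take the responses from one infinite sequence. Fix a realization for which $n_{k,y}/N\to\Pp(Y=y)/K$ for all $k,y$, and argue conditionally on it.

(a) Apply Theorem \ref{Th2} to the single collection $\alpha$ with a small {\it fixed} $\rho$. For large $N$ all cells are light and the responses lie in $\Omega_0$. Put $\mu=(K-1)N/(KM)\to\infty$. For a cell $C$ we have $m_k(C)/\mu\to1$ in probability and $\E Q_k(C)=-\varepsilon\mu(1+o(1))=o(\sqrt\mu)$. By the Lindeberg theorem, $(Q_k(C)/\sqrt\mu)_{k\le K}$ converges in law to a centered Gaussian vector $(\zeta_k)$ with variances $\gamma(1-\gamma)$ and correlations $(K-2)/(K-1)$. Fixing two observations does not affect these limits. By the mean value theorem, jointly in law,
$$
g_k(C)\to G(\zeta_k/h),\qquad\sqrt\mu\,d_{k,y}(C)\to(\I\{y=1\}-\gamma)\,h^{-1}G'(\zeta_k/h).
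$$
Products of two such variables are uniformly integrable by \eqref{loc}. Further, $\E I_{ij}^\alpha=1/M$, the sum of $w_j$ over $j\in S_k$ with $Y^j=y$ equals $-2y\sqrt N/K$, and $\sum_yy(\I\{y=1\}-\gamma)=1$. As $K(K-1)\cdot4N/(K^2M\mu)=4$, we get
$$
\E H^{\alpha\alpha}\to4h^{-2}\,\E G'(\zeta_1/h)G'(\zeta_2/h).
$$
By \eqref{F}, the first sum in \eqref{Sig} equals $4\sigma_0^2\,var\,G(\zeta_1/h)+o(1)+O(L\rho/h^2)$.

Now let $\rho\to0$. Then $var\,G(\zeta_1/h)\to1/4$. Since $G'$ is a probability density, $h^{-2}\E G'(\zeta_1/h)G'(\zeta_2/h)$ tends to the density of $(\zeta_1,\zeta_2)$ at the origin, which is $\sigma_0^2(K-1)/(2\pi\sqrt{2K-3})$. Thus
$$
\lim_{\rho\to0}\limsup_{N\to\infty}|\Sigma^{\alpha\alpha}-\sigma_K^2|=0.
$$
The variable $T^\alpha$ does not depend on $\rho$. So \eqref{main} and (ii) give the convergence of its conditional law and conditional variance.

(b) This follows from Corollary \ref{C2} and \eqref{kolm}, the sequence being nondegenerate by (a) and (ii).

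(c) Suppose that such $\Sigma'$ exist. Passing to a subsequence, we may assume that $\mathcal D(T,\Sigma')\to0$ for our realization. Let $Z\sim\Phi_{\Sigma'}$. Choose $s'=[n/r]$ disjoint collections, so that $\log s'\sim\log n$, and let $\alpha$ run over them. The corresponding $T^\alpha$ are independent and identically distributed. By (a), any two of the $Z^\alpha$ converge jointly to independent $N(0,\sigma_K^2)$ variables. Hence their variances tend to $\sigma_K^2$ and their covariances to $0$, uniformly. The Sudakov--Fernique inequality and Gaussian concentration show that, with probability tending to one,
$$
\max_\alpha Z^\alpha\ge(\sigma_K-o(1))\sqrt{2\log s'}.
$$
On the other hand, $T^\alpha$ is one of the $2^{KM}$ sums $\sum_{k,C}b_{k,C}\nu_k(C)$ with non-random $b_{k,C}\in\{0,1\}$. Each of them is a sum of independent centered terms whose ranges have lengths at most $|w_j|$, and $\sum_jw_j^2\to4\sigma_0^2$. By the Hoeffding inequality,
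$$
\Pp(\max_\alpha T^\alpha>z)\le s'\,2^{KM}\exp\{-z^2/(2\sigma_0^2+o(1))\}.
$$
Take $z=\frac12(\sigma_0+\sigma_K)\sqrt{2\log s'}$. Since $M=o(\log s')$ and $\sigma_K>\sigma_0$, the rectangle $\{x:\max_\alpha x^\alpha\le z\}$ has probability tending to $1$ for $T$ and to $0$ for $Z$. This is a contradiction. $\square$

\vskip0.2cm
{\bf Remark 2.} Theorem \ref{Th3} allows $\varepsilon=M^{1/4}N^{-1/2}$, which satisfies the conditions of Theorem \ref{Th1} on $\varepsilon_N$. Here $V^\alpha=0$, so the variance formula of Theorem \ref{Th1} becomes false for growing tables. Treating the folds as independent would give $\sigma_0^2$, which is also too small. For $K=10$ one has $\sigma_K^2/\sigma_0^2\approx2.39$.

\vskip0.2cm
For a fixed number of collections, assumption \eqref{H} can be removed by choosing the regularization level at random.

\begin{corollary}\label{C3}
Let $s$ be fixed, $\varepsilon_N\le\kappa/2$ and $A_N=\sqrt N\varepsilon_N\to\infty$. Draw $\varepsilon$ uniformly from $[0,\varepsilon_N]$, independently of the data, and put $\rho=(s/A_N)^{1/2}$. Then $\delta=O(A_N^{-1/32}\log A_N)$, and the conclusions of Theorem \ref{Th2} hold for all $\varepsilon$ outside a set of probability $O(\delta)$. These bounds are uniform over $n$, $q$, the collections, and all laws with $\kappa\le\gamma\le1-\kappa$.
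\end{corollary}

{\bf Proof.} Each of the at most $s/\rho$ heavy cells violates \eqref{H} only for $\varepsilon$ in an interval of length at most $2L/\sqrt{N\rho}$. So \eqref{H} fails with probability at most $2sL\rho^{-3/2}/A_N=2L\sqrt\rho\le2\delta$. Also $\rho\ge N^{-1/4}$, whence $N\rho\ge L$ for large $N$. $\square$

\vskip0.2cm
{\bf Remark 3.} Neither the condition $A_N\to\infty$ nor the random choice of $\varepsilon$ can be dropped. The reason is the familiar nonregularity at a decision boundary, cf. \cite{LM}. Let $X$ be uniform on $\{0,1\}$ and $\Pp(Y=1|X)=1/2+\theta(2X-1)$. Suppose that $\theta,\varepsilon\to0$ and $2(K-1)\sqrt{N/K}(\varepsilon\mp\theta)\to b_\pm\in[0,\infty]$. Put
$$
\xi_k=\sqrt{K/N}\sum_{j\in S_k}Y^j(2X^j-1-2\theta Y^j),\qquad\xi_{-k}=\sum_{l\ne k}\xi_l.
$$
Given $\Y$, the $\xi_k$ are independent and asymptotically standard normal. For the cells $C_+=\{1\}$ and $C_-=\{0\}$, substitution gives $\nu_k(C_\pm)=\mp2\xi_k/\sqrt K+o_P(1)$ and
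$$
4\sqrt{K/N}\,Q_k(C_\pm)=\pm\xi_{-k}-2(K-1)\sqrt{N/K}(\varepsilon\mp\theta)+o_P(1).
$$
So the conditional law of $T$ converges in probability to that of
$$
-\frac2{\sqrt K}\sum_k\xi_k\bigl(\I\{\xi_{-k}>b_+\}-\I\{\xi_{-k}<-b_-\}\bigr)
$$
with independent standard normal $\xi_k$. If $\sqrt N\varepsilon\to\infty$ and $\theta=\varepsilon$, then $b_+=0$, $b_-=\infty$, and the limit has an atom at zero of mass in $(0,1)$. If $\sqrt N\varepsilon$ has a finite limit, take $\theta=0$, so that $b_+=b_-=b$. For $b>0$ there is again such an atom. For $b=0$ the limit is centered and its upper tail at $z>0$ is at most $2^Ke^{-z^2/8}$. Its variance exceeds $4$, because
$$
\E(\xi_1\,{\rm sgn}\,\xi_{-1})(\xi_2\,{\rm sgn}\,\xi_{-2})=\E\bigl(\E(\xi_1\,{\rm sgn}(\xi_1+S)\,|\,S)\bigr)^2>0,\qquad S=\sum_{l>2}\xi_l.
$$
In none of these cases is the limit Gaussian.

\vskip0.2cm
We finish with a statistical version of Theorem \ref{Th2}. Let $\widehat\Sigma_+$ be a nonnegative definite matrix nearest to $\widehat\Sigma$ in the norm $|\cdot|$, and let $\widehat\sigma_\alpha^2$ be its diagonal entries. For a fixed $\vartheta\in(0,1)$ let $\widehat z$ be the least $z\ge0$ such that $\Phi_{\widehat\Sigma_+}(\prod_\alpha[-z\widehat\sigma_\alpha,z\widehat\sigma_\alpha])\ge1-\vartheta$.

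\begin{corollary}\label{C4}
If a nondegenerate sequence satisfies the conditions of Theorem \ref{Th2} with $\rho L^{20}\to0$, then
$$
\Pp\bigl(|\widehat{E}rr^\alpha-\overline{E}rr^\alpha|\le\widehat z\,\widehat\sigma_\alpha/\sqrt N\ \mbox{ for all }\alpha\in\A\bigr)\to1-\vartheta.
$$
\end{corollary}

{\bf Proof.} Here constants may also depend on $\sigma$ and $\vartheta$. By (iii), with probability tending to one, $|\widehat\Sigma_+-\Sigma|\le\Delta:=c\sqrt L\rho^{1/8}$, and $\Delta L^2\to0$. Use the last part of Lemma \ref{L3}, together with \eqref{smooth} and \eqref{naz} for $\tau=(\Delta\sqrt L)^{1/3}$. It shows that $\Phi_{\widehat\Sigma_+}$ and $\Phi_\Sigma$ differ on rectangles by at most $c(\Delta L^2)^{1/3}\to0$.

Put $\sigma_\alpha^2=\Sigma^{\alpha\alpha}$, $B(z)=\prod_\alpha[-z\sigma_\alpha,z\sigma_\alpha]$ and $F(z)=\Phi_\Sigma(B(z))$. Since $\widehat z\le c\sqrt L$ and $|\widehat\sigma_\alpha-\sigma_\alpha|\le c\Delta$, the rectangle $\prod_\alpha[-\widehat z\widehat\sigma_\alpha,\widehat z\widehat\sigma_\alpha]$ lies between $B(z_-)$ and $B(z_+)$, where $z_\pm=\widehat z\pm c\Delta\sqrt L$. By \eqref{naz}, $F(z_+)-F(z_-)\le c\Delta L$. Hence $F(z_\pm)\to1-\vartheta$ in probability. The function $F$ is continuous and $\Y$-measurable, so by \eqref{kolm} the variable $F(\max_\alpha|T^\alpha|/\sigma_\alpha)$ is asymptotically uniform on $[0,1]$. The claim follows. $\square$

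\vskip0.2cm
For the exhaustive search, the condition $\rho L^{20}\to0$ holds if $17$ is replaced by $21$ in \eqref{search}. The intervals are simultaneous, so they remain valid for the collection selected by the MDR-method. Since $Err(f^\alpha)\le\overline{E}rr^\alpha$, their right ends are also upper confidence bounds for all $Err(f^\alpha)$, with no condition on $\Theta$ (cf. \cite[Example 2]{F} for a single statistic). In particular, one may declare $\alpha$ associated with $Y$ whenever $\widehat{E}rr^\alpha+\widehat z\widehat\sigma_\alpha/\sqrt N<2$. Asymptotically, the probability of at least one false declaration is then at most $\vartheta$.

\end{document}
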